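\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Rk}{\mathcal R}
\newcommand{\D}{\mathsf D}
\newcommand{\ind}{\mathbf 1}

\title{Pathwise Bounds for Causal Repair:\\A Short Proof of the Leading-Log Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A repair that is allowed to be less accurate can have a gain that is much easier to estimate. Cheng, Liu and Xie determined the leading logarithm of this trade-off in a scalar Gaussian causal experiment. We give a short, self-contained proof of their whole theorem, including adaptive sampling, attainment by their abstention rule with its original tuning, and the threshold constant $U/2$. The upper bound needs one case distinction, which controls both the learning error and the assessment error on every sample path. The lower bound is a triangle inequality raised to a fractional power, followed by H\"older's inequality. Neither a simulator for adaptive policies nor a perturbation analysis of Gaussian tails is needed. Their critical-window theorem follows from the same estimates in a few lines.
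\end{abstract}

\section{Introduction}
A learner that knows the size of a predictor's error, but is unsure of its sign, can decline to correct it. Declining costs accuracy. It also avoids corrections in the wrong direction, which are the occasions on which a reported gain is badly wrong. \citet{clx} made this trade-off precise in a Gaussian model with $k$ diagnostic responses, learning allowance $\eta$, and largest baseline noise variance $U$. The best mean squared error for assessing the realized gain behaves like $k^{-2}\exp\{-(2/U+o(1))k\eta\}$ until it reaches a floor set by the auxiliary data.

Their proof draws on several appendices. It first analyzes an abstention rule with fixed slack. To reach the rule named in the theorem, it then differentiates a square-root Gaussian tail in three variables. The converse uses three nuisance pairs, a sharp sign-pair bound, and a second sign-pair bound for small allowances. An exact simulator built from sequential rotations extends the converse to adaptive sampling. We ask: \emph{can each side of the frontier be obtained from a single elementary estimate?}

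We show that it can. For the upper bound, any mistake of the rule bounds the size of the repair in terms of either the error of the magnitude estimate or the diagnostic noise. Taking expectations proves feasibility and the sharp exponent together. For the lower bound, one two-point inequality holds for every sampling policy, and two choices of the pair give the exponent and the floor. The theorem and the rule are due to Cheng, Liu and Xie. Our contribution is the proof, which assumes none of their results.

\section{Model, learning constraint, and realized gain}\label{sec:model}
We use the experiment of \citet{clx} without change. The constants $R,C_0>0$, $0<L<U$ and the contamination bound $\Delta\in[0,1/2]$ are known. The unknown $q=(c,h,\tau,\zeta)$ satisfies
\[
 |c|\le C_0,\qquad |h|\le R,\qquad L\le\tau\le U,\qquad 0\le\zeta\le\Delta .
\]
Write $\theta=c+h$ and $V=\tau+h^2+\zeta$, so that $V\le V_*:=U+R^2+1/2$.

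\paragraph{Data and sampling classes.}
The observational sample $O$ consists of $m\ge32$ independent pairs with $W_i\sim N(0,1)$ and $Y_i\mid W_i\sim N(cW_i,\tau)$. One may also draw up to $n\ge0$ cheap responses $N(0,V)$ and up to $k$ diagnostic responses $N(x\theta,V)$ with $|x|\le1$, each with independent noise. \emph{Fixed} sampling draws all of them with $x=1$. An \emph{adaptive} policy chooses the order, the values of $x$ and when to stop, possibly at random, and respects both caps on every path. The transcript records all data, choices and random seeds. No procedure may depend on $q$.

\paragraph{Reference and gain.}
A reference $b=b_m(O)$ is given, with $|b|\le B$ and $\sup_q\E_q(b-c)^2\le A_{\rm ref}/m$. A learner $a$ and an assessor $g$ are functions of the transcript. The assessor estimates the realized gain
\begin{equation}\label{eq:gain}
 G=(\theta-b)^2-(\theta-a)^2=2(a-b)(\theta-b)-(a-b)^2 .
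\end{equation}

\paragraph{Joint risk.}
Call a learner \emph{feasible} if $\sup_q\E_q(a-\theta)^2\le\eta$. Let $\Rk_{\rm fix}(\eta)$ be the infimum of $\sup_q\E_q(g-G)^2$ over feasible learners and all assessors under fixed sampling, with $\inf\emptyset=\infty$. The risk $\Rk_{\rm ad}(\eta)$ also minimizes over policies. The symbol $\Rk_k$ stands for either one. Both are nonincreasing in $\eta$.

The quantities $m,n,\Delta,\eta$ vary with $k$, and we usually omit the index. Put
\[
 E=\Delta^2+\frac1{n+k}+\frac1m,\qquad \ell=\log\frac1{k^2E},\qquad z=k\eta .
\]
Implied constants depend only on $R,C_0,L,U,B,A_{\rm ref}$. Estimates hold for all large $k$, where the threshold may depend on the sequences but not on $q$ or on the procedure.

\section{The frontier and a two-sided risk bound}\label{sec:results}
The main regime is
\begin{equation}\label{eq:regime}
 k^2E\to0,\qquad \eta\to0,\qquad z\to\infty .
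\end{equation}
Let $\Rk_{\rm alg}(\eta)$ be the value of $\sup_q\E_q(g-G)^2$ for Algorithm~1 in Section~\ref{sec:rule}.

\begin{theorem}[Leading-log frontier; Theorem 2 of Cheng, Liu and Xie]\label{thm:main}
The following statements hold for both sampling classes.
\begin{enumerate}
\item[(i)] Under \eqref{eq:regime},
\[
 \frac{\log\bigl(1/(k^2\Rk_k(\eta))\bigr)}{\min\{\ell,\,2z/U\}}\longrightarrow1 .
\]
\item[(ii)] Under \eqref{eq:regime}, Algorithm~1 is feasible for all large $k$, and the limit in (i) also holds for $\Rk_{\rm alg}(\eta)$.
\item[(iii)] Suppose that $k^2E\to0$ and $\ell=o(k)$. Then $\Rk_k(C\ell/k)\asymp E$ for each fixed $C>U/2$. Any sequence of allowances with $\limsup\Rk_k(\eta)/E<\infty$ satisfies $\liminf k\eta/\ell\ge U/2$.
\end{enumerate}
\end{theorem}

All three parts come from one estimate.

\begin{proposition}[Two-sided risk bound]\label{prop:two}
Assume \eqref{eq:regime}, and put
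\[
 \psi=\frac{2z}{U+\Delta+\eta},\qquad \epsilon=\sqrt{\frac{\log z}{z}} .
\]
There is a constant $C_1$ such that, for all large $k$, Algorithm~1 is feasible and
\begin{equation}\label{eq:two}
 E+k^{-2}e^{-\psi-C_1\epsilon z}\;\lesssim\;\Rk_{\rm ad}(\eta)\le\Rk_{\rm fix}(\eta)\le\Rk_{\rm alg}(\eta)\;\lesssim\;E+k^{-2}e^{-\psi+C_1\epsilon z}.
\end{equation}
\end{proposition}

The two middle inequalities follow from feasibility and the definitions. Appendix~\ref{app:upper} proves feasibility and the last inequality, and Appendix~\ref{app:lower} proves the first. Appendix~\ref{app:deduce} deduces Theorem~\ref{thm:main} and the following refinement.

\begin{corollary}[Critical window; Theorem 3 of Cheng, Liu and Xie]\label{cor:window}
Suppose that $k^2E\to0$ and $\ell=o(k)$. Put $z_c=U\ell/(2-\ell/k)$ and $w=\sqrt{\ell\log\ell}$, and fix a sufficiently large constant $C_2$. At $z=z_c+C_2w$, Algorithm~1 is eventually feasible and $\Rk_{\rm alg}(\eta)\asymp\Rk_k(\eta)\asymp E$. Conversely, $\limsup\Rk_k(\eta)/E<\infty$ forces $z\ge z_c-C_2w$ eventually. If also $\ell^3/(k^2\log\ell)\to\infty$, then $\Rk_k(U\ell/(2k))/E\to\infty$.
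\end{corollary}

\section{The abstention rule and the proof mechanism}\label{sec:rule}
The rule uses fixed sampling. Let $S_1,\dots,S_n$ be the cheap responses, and let $M$ be the mean of the diagnostics $M_1,\dots,M_k$. Let $\widehat\tau$ be the residual sum of squares from regressing $Y_i$ on $W_i$ through the origin, divided by $m-1$. Put
\[
 \widehat V=\frac{\sum_iS_i^2+\sum_j(M_j-M)^2}{n+k-1},
\]
and let $Q$ be the projection of $\widehat V-\widehat\tau$ onto $[0,R^2]$. Thus $Q$ estimates $h^2$.

\begin{center}
\fbox{\begin{minipage}{.93\linewidth}
\textbf{Algorithm 1} \citep{clx}.
Take $\epsilon=\min\{1/4,\sqrt{\log z/z}\}$ if $z>e$, and $\epsilon=1/4$ otherwise. Put $t^2=(1-\epsilon)\eta$. For $Q\ge t^2$ define
\[
 d=d(Q)=\sqrt{\frac{8V_*}{k}\log\frac{8Q}{\epsilon\eta}} .
\]
If $Q\ge t^2$ and $|M-b|\ge\max\{0,\sqrt Q-d\}$, output $a=b+\operatorname{sign}(M-b)\sqrt Q$ and $g=Q$. In every other case abstain, with $a=b$ and $g=0$.
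\end{minipage}}
\end{center}
Under \eqref{eq:regime}, this $\epsilon$ eventually equals the one in Proposition~\ref{prop:two}.

\paragraph{Where the exponent comes from.}
As its authors explain, the rule repairs in the wrong direction only when the noise in $M$ reaches about $2\sqrt Q$, which is at least about $2\sqrt\eta$. At variance $U/k$, this has probability roughly $e^{-2z/U}$.

\paragraph{Upper bound from one case distinction.}
We measure direction against the exact correction $\theta-b$ rather than $h$. The errors in $b$ and $Q$ then merge into one variable $\delta$ with $\E\delta^2\lesssim E$, and a mistake costs at most $4Q+2\delta$. If $\delta$ is large relative to the margin $d$, then $Q\lesssim k\delta^2$. Otherwise a mistake forces large diagnostic noise, which in turn bounds $Q$. No constant deteriorates as $\epsilon\to0$, so we can analyze the stated rule directly.

\paragraph{Lower bound from one inequality.}
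A report close to the gain under two different effects forces $a-b$ to be small, whereas feasibility forces $a-b$ to be close to $h$. We compare these requirements through moments of order $2p\le1$. The choice $p=1/2$ gives the floor $E$, and $p=\epsilon$ gives the sharp exponent.

\paragraph{Adaptive sampling.}
The policy enters that comparison only through one moment of a likelihood ratio. This moment can be bounded one response at a time, however the responses are requested.

\section{Scope of the argument}
The proof covers every reference allowed in Section~\ref{sec:model}. It permits dependence between $b$ and $Q$, and it asks nothing of a competing learner beyond feasibility. It does use Gaussian noise, the identity $V=\tau+h^2+\zeta$, and pathwise caps. We do not reprove the rates that \citet{clx} obtain for general budgets. Their exact comparison of fixed and adaptive experiments also says more than the frontier requires, and it does not follow from our argument.

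\section{Relation to earlier work}
\paragraph{The original proof.}
The closest work is \citet{clx}, which contains the only earlier proof that we know. From it we take the use of \eqref{eq:gain} at a common transcript, a sign pair just above $\sqrt\eta$, and three nuisance perturbations, which we merge into one. Their feasibility proof already bounds the cost of a poor magnitude estimate by $O(kE)$. We use a pathwise form of that step for assessment as well, which replaces their joint-tail inequality (their Appendix~F). Lemma~\ref{lem:pair} replaces their overlap and posterior-variance arguments (Appendices~D, E and~L). Lemma~\ref{lem:chain} replaces their simulator (Appendix~G). It is the R\'enyi analogue of the Kullback--Leibler chain rule that they use for other targets.

\paragraph{Constrained risk, loss estimation, and rejection.}
Lemma~\ref{lem:pair} is a constrained risk inequality in the tradition of \citet{brownlow}. Its proof follows the pattern of \citet{duchiruan}, who combine a triangle inequality with a Cauchy--Schwarz change of measure. Here the separation between the targets is random, and a free H\"older exponent is needed for the sharp constant. \citet{caiguo} prove lower bounds for estimating the loss of an accurate estimator. Trading abstentions for fewer undetected errors goes back at least to \citet{forney} and \citet{chow}.

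\paragraph{R\'enyi divergence and adaptive composition.}
Change of measure by R\'enyi divergence is a standard route to strong converses. See \citet{veh} for background and \citet{bruno} and \citet{esposito} for recent uses. Lemma~\ref{lem:chain} is the usual composition argument \citep[Proposition~1]{mironov}, adjusted for separate caps on the two channels. \citet{hayashi} showed that adaptivity does not improve the asymptotic exponents for discriminating two classical channels.

\section{Conclusion}
The leading-log frontier follows from a pathwise account of the rule's four outcomes and a two-point inequality for fractional moments. The resulting exponents agree to within $O(\sqrt{z\log z})$, so the same proof gives the critical window. It does not locate the threshold inside that window.

\section*{AI use statement}
This note was written by an AI model. The appendices contain complete proofs, which have not been checked by a proof assistant.

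\begin{thebibliography}{11}
\bibitem[Brown and Low(1996)]{brownlow}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24(6):2524--2535, 1996.

\bibitem[Bruno et~al.(2026)]{bruno}
R.~Bruno, A.~Vandenbroucque, and A.~R. Esposito. A finite-sample strong converse for binary hypothesis testing via (reverse) R\'enyi divergence. arXiv:2601.09550, 2026.

\bibitem[Cai and Guo(2018)]{caiguo}
T.~T. Cai and Z.~Guo. Accuracy assessment for high-dimensional linear regression. \emph{Annals of Statistics}, 46, 2018. arXiv:1603.03474.

\bibitem[Cheng et~al.(2026)]{clx}
Q.~Cheng, J.~Liu, and R.~Xie. Target-dependent limits of causal repair: A leading-log frontier in a Gaussian model. arXiv:2610.00424, 2026.

\bibitem[Chow(1970)]{chow}
C.~K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Transactions on Information Theory}, 16(1):41--46, 1970.

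\bibitem[Duchi and Ruan(2018)]{duchiruan}
J.~C. Duchi and F.~Ruan. A constrained risk inequality for general losses. arXiv:1804.08116, 2018.

\bibitem[Esposito(2026)]{esposito}
A.~R. Esposito. Minimax quantile bounds via information measures. arXiv:2608.20857, 2026.

\bibitem[Forney(1968)]{forney}
G.~D. Forney, Jr. Exponential error bounds for erasure, list, and decision feedback schemes. \emph{IEEE Transactions on Information Theory}, 14(2):206--220, 1968.

\bibitem[Hayashi(2009)]{hayashi}
M.~Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. \emph{IEEE Transactions on Information Theory}, 55(8):3807--3820, 2009.

\bibitem[Mironov(2017)]{mironov}
I.~Mironov. R\'enyi differential privacy. arXiv:1702.07476, 2017.

\bibitem[van Erven and Harremo\"es(2014)]{veh}
T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60(7):3797--3820, 2014.
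\end{thebibliography}

\appendix

\section{Feasibility and the upper bound}\label{app:upper}
Assume \eqref{eq:regime}, fix $q$, and put
\[
 \mu=\theta-b,\qquad u=\sqrt Q,\qquad \xi=M-\theta,\qquad Z=\xi\sqrt{k/V},\qquad
 \delta=\max\{|Q-\mu^2|,\,|Q-h^2|\}.
\]
The Gaussian sample mean is independent of its residuals, so $O$, $\widehat V$ and $M$ are independent. Hence $Z\sim N(0,1)$ is independent of $\delta$. The variables $(n+k-1)\widehat V/V$ and $(m-1)\widehat\tau/\tau$ are chi-square with $n+k-1$ and $m-1$ degrees of freedom. Projection cannot increase the distance to $h^2$, so
\[
 \E(Q-h^2)^2\le\zeta^2+\frac{2V^2}{n+k-1}+\frac{2\tau^2}{m-1}\lesssim E .
\]
Also $|\mu^2-h^2|\le(2R+C_0+B)|b-c|$. Therefore $\E\delta^2\lesssim E$.

When $Q\ge t^2$, the argument of the logarithm in $d$ is at least $24$, and $(\log x)/x$ decreases on that range. Thus
\begin{equation}\label{eq:margin}
 d^2\ge8V_*/k,\qquad d\le\alpha u,\qquad\text{where}\quad
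 \alpha^2:=\frac{d(t^2)^2}{t^2}=\frac{8V_*}{(1-\epsilon)z}\log\frac{8(1-\epsilon)}{\epsilon}=O(\epsilon^2).
\end{equation}
Take $k$ large enough that $\alpha\le1/2$. The threshold $u-d$ is then positive.

\paragraph{The four outcomes.}
Let $s$ be the sign of $\mu$, with $s=1$ at zero, so that $s(M-b)=|\mu|+s\xi$. Define
\[
 F=\{Q\ge t^2,\ |\mu|+s\xi<u-d\},\qquad
 F'=\{Q\ge t^2,\ |\mu|+s\xi\le-(u-d)\}\subset F .
\]
The rule always reports $g=(a-b)^2$, so \eqref{eq:gain} gives $g-G=2(a-b)(a-\theta)$. The inequality $\bigl|u-|\mu|\bigr|\,(u+|\mu|)\le\delta$ yields the following table.
\begin{center}
\begin{tabular}{llll}
\toprule
Event & $a-b$ & $(a-\theta)^2$ & $|g-G|$\\
\midrule
$Q<t^2$ & $0$ & $\mu^2\le t^2+\delta$ & $0$\\
$\{Q\ge t^2\}\setminus F$ & $su$ & $(u-|\mu|)^2\le\delta$ & $2u\bigl|u-|\mu|\bigr|\le2\delta$\\
$F\setminus F'$ & $0$ & $\mu^2\le Q+\delta$ & $0$\\
$F'$ & $-su$ & $(u+|\mu|)^2\le4Q+2\delta$ & $2u(u+|\mu|)\le4Q+2\delta$\\
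\bottomrule
\end{tabular}
\end{center}
On every path, therefore,
\begin{equation}\label{eq:path}
 (a-\theta)^2\le t^2+2\delta+4Q\ind_F,\qquad |g-G|\le2\delta+4Q\ind_{F'} .
\end{equation}

\paragraph{The case distinction.}
Let $Q\ge t^2$. If $\delta>ud/4$, then $Q\le16\delta^2/d^2$. If $\delta\le ud/4$, then $\bigl|u-|\mu|\bigr|\le\delta/u\le d/4$ and $h^2\le Q+ud/4$. By \eqref{eq:margin}, at least one of the following holds:
\[
 \text{(A)}\quad Q\le2k\delta^2/V_*;\qquad\qquad
 \text{(B)}\quad |\mu|\ge u-d/4\ \text{ and }\ h^2\le(1+\alpha)Q .
\]

\paragraph{Learning error.}
On $F$, case (B) gives $|\xi|\ge3d/4$, so $d^2\le2\xi^2\le2V_*Z^2/k$. The definition of $d$ says that $Q=(\epsilon\eta/8)\exp\{kd^2/(8V_*)\}$. Combining the two cases,
\[
 Q\ind_F\le\frac{2k\delta^2}{V_*}+\frac{\epsilon\eta}{8}\,e^{Z^2/4}.
\]
Since $\E e^{Z^2/4}=\sqrt2$, the first part of \eqref{eq:path} gives
\[
 \E(a-\theta)^2\le(1-\epsilon)\eta+\frac{\epsilon\eta}{\sqrt2}+O(\sqrt E+kE).
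\]
The last term is $o(1/k)$ uniformly in $q$, whereas $k\epsilon\eta=\sqrt{z\log z}\to\infty$. Hence the rule is feasible for all large $k$.

\paragraph{Assessment error.}
On $F'$ we have $|\xi|\ge|\mu|+u-d\ge u/2$, so $Q\le4V_*Z^2/k$. In case (A), multiplying the two bounds on $Q$ gives $Q^2\le8\delta^2Z^2$. In case (B), we have $|\xi|\ge2u-5d/4\ge2(1-\alpha)u$ and $V\le(1+\alpha)(U+\Delta+Q)$. Since $Q\ge(1-\epsilon)\eta$, this gives
\[
 \frac{Z^2}{2}=\frac{k\xi^2}{2V}\ge\frac{(1-\alpha)^2}{1+\alpha}\cdot\frac{2kQ}{U+\Delta+Q}
 \ge y:=\frac{(1-\alpha)^2(1-\epsilon)}{1+\alpha}\,\psi .
\]
Combining the two cases,
\[
 Q^2\ind_{F'}\le8\delta^2Z^2+16V_*^2k^{-2}Z^4\ind\{Z^2/2\ge y\}.
\]
Independence gives $\E\delta^2Z^2=\E\delta^2\lesssim E$. For $y\ge1$,
\[
 \E\bigl[Z^4\ind\{Z^2/2\ge y\}\bigr]=\frac4{\sqrt\pi}\int_y^\infty x^{3/2}e^{-x}\,dx\lesssim y^2e^{-y}.
\]
The second part of \eqref{eq:path} now yields $\E(g-G)^2\lesssim E+k^{-2}y^2e^{-y}$. Finally, $y=\psi-O(\epsilon z)\to\infty$ and $\log y=O(\epsilon z)$. This proves the last inequality in \eqref{eq:two}.\qed

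\section{The lower bound for every policy}\label{app:lower}
Fix a policy, a feasible learner and an assessor, and let $\rho=\sup_q\E_q(g-G)^2$. We may assume that $\rho<\infty$. Take two parameters $q_i=(0,h_i,\tau_i,\zeta_i)$, $i=0,1$. Write $V_i$, $G_i$ and $P_i$ for the corresponding variances, gains and transcript laws, and put $\Lambda=dP_0/dP_1$.

The R\'enyi divergence of order $\lambda>1$ is $\D_\lambda(P_0\|P_1)=(\lambda-1)^{-1}\log\E_1\Lambda^\lambda\ge0$. Completing the square gives
\begin{align}
 \D_\lambda\bigl(N(\beta_0,v)\,\|\,N(\beta_1,v)\bigr)&=\frac{\lambda(\beta_0-\beta_1)^2}{2v},\label{eq:shift}\\
 \D_2\bigl(N(\beta_0,v_0)\,\|\,N(\beta_1,v_1)\bigr)&=\frac{(\beta_0-\beta_1)^2}{2v_1-v_0}-\frac12\log\Bigl(1-\frac{(v_0-v_1)^2}{v_1^2}\Bigr)\qquad(v_0<2v_1).\label{eq:scale}
\end{align}

\begin{lemma}[Adaptive composition]\label{lem:chain}
For every policy and every $\lambda>1$,
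\begin{align*}
 \D_\lambda(P_0\|P_1)\le{}& m\,\D_\lambda\bigl(N(0,\tau_0)\|N(0,\tau_1)\bigr)+n\,\D_\lambda\bigl(N(0,V_0)\|N(0,V_1)\bigr)\\
 &+k\sup_{|x|\le1}\D_\lambda\bigl(N(xh_0,V_0)\|N(xh_1,V_1)\bigr).
\end{align*}
\end{lemma}
\begin{proof}
Assume that the right side is finite. Covariates, seeds and policy decisions have the same conditional laws under both parameters. Hence $\Lambda=\prod_j\Lambda_j$, where $\Lambda_j$ is the Gaussian density ratio of the $j$th response, the $Y_i$ included. Let $\kappa_j$ be the coefficient of $m$, $n$ or $k$ above, according to the type of that response. After the policy stops, set $\Lambda_j=1$ and $\kappa_j=0$.

Given the past and the $j$th request, $\Lambda_j^\lambda e^{-(\lambda-1)\kappa_j}$ has $P_1$-mean at most one. Conditioning successively over the $m+n+k$ steps gives $\E_1[\Lambda^\lambda e^{-(\lambda-1)\sum_j\kappa_j}]\le1$. By the caps, $\sum_j\kappa_j$ is at most the right side on every path.
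\end{proof}

\begin{lemma}[Two-point inequality]\label{lem:pair}
Put $\sigma=\sqrt\eta+\sqrt{A_{\rm ref}/m}$. Let $0<p\le1/2$ and $K=\D_{1/(1-p)}(P_0\|P_1)<\infty$. If $h_0>\sigma$ and $h_1\ne h_0$, then
\[
 \rho\ge4(h_0-h_1)^2\Bigl(\frac{h_0^{2p}-\sigma^{2p}}{2}\Bigr)^{1/p}e^{-K}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:gain}, $G_0-G_1=2(a-b)(h_0-h_1)$ on every transcript. Therefore
\begin{equation}\label{eq:triangle}
 h_0\le|a-b-h_0|+\frac{|g-G_0|+|g-G_1|}{2|h_0-h_1|}.
\end{equation}
Since $c=0$, feasibility and the bound on the reference give $\E_0(a-b-h_0)^2\le\sigma^2$ by Minkowski's inequality. Jensen's inequality then gives $\E_0|a-b-h_0|^{2p}\le\sigma^{2p}$, and likewise $\E_0|g-G_0|^{2p}\le\rho^p$. By H\"older's inequality,
\[
 \E_0|g-G_1|^{2p}=\E_1\bigl[\Lambda\,|g-G_1|^{2p}\bigr]\le\rho^p\bigl(\E_1\Lambda^{1/(1-p)}\bigr)^{1-p}=(\rho e^K)^p .
\]
Apply the subadditive function $x\mapsto x^{2p}$ to \eqref{eq:triangle} and take $\E_0$. Since $K\ge0$,
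\[
 h_0^{2p}\le\sigma^{2p}+2\Bigl(\frac{\rho e^K}{4(h_0-h_1)^2}\Bigr)^{p},
\]
which rearranges to the claim.
\end{proof}

Now assume \eqref{eq:regime}. Then $E\to0$ and $\sigma\to0$, so both pairs below lie in the parameter set for large $k$.

\paragraph{The exponent.}
Take $p=\epsilon$, $r=e^{\epsilon}\sigma$, and
\[
 q_0=(0,r,U,\Delta),\qquad q_1=(0,-r,U,\Delta).
\]
Eventually $m\ge k$, so $m\eta\ge z\ge\epsilon^{-2}$. Hence $\eta\le\sigma^2\le r^2\le(1+O(\epsilon))\eta$. Only the diagnostics distinguish this pair. Lemma~\ref{lem:chain} and \eqref{eq:shift} give
\[
 K\le\frac{2kr^2}{(1-\epsilon)(U+\Delta+r^2)}\le\psi+O(\epsilon z).
\]
Moreover $(r^{2\epsilon}-\sigma^{2\epsilon})/2=\sigma^{2\epsilon}(e^{2\epsilon^2}-1)/2\ge\sigma^{2\epsilon}/z$, and $z^{-1/\epsilon}=e^{-\epsilon z}$. Since $r^2\sigma^2\ge\eta^2\ge k^{-2}$, Lemma~\ref{lem:pair} yields
\[
 \rho\ge16r^2\sigma^2e^{-\epsilon z-K}\ge k^{-2}e^{-\psi-O(\epsilon z)} .
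\]

\paragraph{The floor.}
Put $\gamma=\Delta+m^{-1/2}+(n+k)^{-1/2}$, so that $E\le\gamma^2\le3E$. Take $p=1/2$ and
\[
 q_0=\bigl(0,\,R,\,U-m^{-1/2},\,0\bigr),\qquad q_1=\bigl(0,\,\sqrt{R^2-\gamma},\,U,\,\Delta\bigr).
\]
Then $\tau_1-\tau_0=m^{-1/2}$, $V_0-V_1=(n+k)^{-1/2}$ and $h_0-h_1\asymp\gamma$. All variances are at least $L$, and both variance differences tend to zero. Lemma~\ref{lem:chain} and \eqref{eq:scale} therefore give
\[
 K\lesssim m(\tau_0-\tau_1)^2+(n+k)(V_0-V_1)^2+k\gamma^2=2+o(1).
\]
Lemma~\ref{lem:pair} yields $\rho\ge(h_0-h_1)^2(R-\sigma)^2e^{-K}\gtrsim E$.

\medskip
Both bounds are uniform over policies, feasible learners and assessors. Their average gives the first inequality in \eqref{eq:two}, and Proposition~\ref{prop:two} is proved.\qed

\section{The leading logarithm and the critical allowance}\label{app:deduce}
\paragraph{Proof of Theorem~\ref{thm:main}.}
Under \eqref{eq:regime}, we have $\Delta,\eta,\epsilon\to0$, so $\psi\pm C_1\epsilon z=(1+o(1))2z/U$. Multiply \eqref{eq:two} by $k^2$ and use $k^2E=e^{-\ell}$. Each of the three risks $\Rk$ in \eqref{eq:two} satisfies
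\[
 \log\frac1{k^2\Rk}=\min\{\ell,\,(1+o(1))2z/U\}+O(1).
\]
Since $\ell,z\to\infty$, this proves (i) and (ii).

For (iii), fix any $C>0$. The allowance $C\ell/k$ satisfies \eqref{eq:regime}, so \eqref{eq:two} gives
\[
 \Rk_k(C\ell/k)/E\asymp1+\exp\{(1-2C/U+o(1))\ell\}.
\]
This is of order one if $C>U/2$, and it diverges if $C<U/2$. If $\liminf k\eta/\ell<U/2$, then $\eta\le C\ell/k$ infinitely often for some $C\in(0,U/2)$. Monotonicity of $\Rk_k$ then gives $\limsup\Rk_k(\eta)/E=\infty$.\qed

\paragraph{Proof of Corollary~\ref{cor:window}.}
Consider any sequence $z\sim U\ell/2$. It satisfies \eqref{eq:regime}, and $\epsilon z\sim\sqrt{U/2}\,w$. Eventually $\Delta\le1/k$, so $\ell\Delta\to0$ and
\[
 \psi-\ell=\frac{(2-\ell/k)(z-z_c)-\ell\Delta}{U+\Delta+\eta}=\Bigl(\frac2U+o(1)\Bigr)(z-z_c)+o(1).
\]
Let $C_2$ be large in terms of $C_1$ and $U$. At $z=z_c+C_2w$ we get $\psi-C_1\epsilon z\ge\ell$, so all three risks in \eqref{eq:two} are of order $E$. At $z=z_c-C_2w$ we get $\psi+C_1\epsilon z\le\ell-w$, so $\Rk_k(\eta)/E\gtrsim e^{w}\to\infty$. By monotonicity, this lower bound holds at every smaller allowance, which proves necessity. Finally, $z_c-U\ell/2=U\ell^2/(4k-2\ell)$ eventually exceeds $C_2w$ when $\ell^3/(k^2\log\ell)\to\infty$, which gives the last claim.\qed

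\end{document}
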